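# The Price of Recurring Concepts for Black-Box Online Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study concept drift in which $k$ concepts recur over $s\ge k$ segments with hidden boundaries. We are given a deterministic base learner that can be copied and that makes at most $m$ mistakes on any subsequence of one concept's examples. Additive expert ensembles learn each segment anew and guarantee $O(sm)$ mistakes. We determine how much of this any black-box method can save. For $k\ge2$, streams fixed in advance, and an expected average of $N\ge400k$ calls to the learner per example, the optimal expected number of mistakes is

$$\Theta\left(km+s\min\{m,\log k\}+sm\,\frac{\log k}{\log (Ns)}\right).$$

For the absolute loss, in an asymptotic regime where $k$ grows and the last term dominates, its constant is exactly one. The upper bounds come from ensembles that let experts sleep and prune the weakest first. The lower bound holds for every randomized black-box algorithm, even one that is told the segment boundaries.

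## 1. Introduction

An online learner receives examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, and must produce a prediction $\hat y_t$ before it sees $y_t$. With discrete classes, there are finitely many labels (at least two) and each mistake costs one. With continuous classes, labels and predictions lie in $[0,1]$ and the loss is $|\hat y_t-y_t|$. Each example belongs to a hidden *concept*, and a *segment* is a maximal run of examples from one concept. We are interested in streams with few concepts and many segments, as when seasons or operating conditions return.

The AddExp algorithm of Kolter and Maloof (2005) makes any online learner tolerate drift. If the learner needs $m$ mistakes for one concept, AddExp makes $O(m)$ per segment, or $O(sm)$ over $s$ segments. An oracle that knew the $k$ concepts could keep one copy of the learner for each, and would make only $km$ mistakes. It would succeed even if no single segment were long enough to learn from, because it pools the visits to each concept. We ask how close an algorithm can come to this oracle, and at what computational cost.

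A *base learner* $A$ is a deterministic map from a training sequence, called its *state*, and an instance to a prediction. The *cost* of a concept is the largest loss that $A$ suffers when run from scratch on a subsequence of that concept's examples. A conventional mistake bound is an upper bound on the cost.

A *black-box algorithm* starts with the empty state and uses $A$ through *calls*. A call either appends one example to a state reached earlier, or asks for the prediction of such a state on an instance. The examples and instances need not come from the stream. Copying states, storage and all other computation are free. The algorithm has *work* $N$ if it makes at most $NT$ calls in expectation on a stream of length $T$.

Let $M^*(k,s,m,N)$ be the best worst-case expected number of mistakes of a randomized algorithm with work $N$. The worst case ranges over base learners and over streams, fixed in advance, with at most $s$ segments and at most $k$ concepts, each of cost at most $m$. The algorithm knows these four parameters. Define $L^*(k,s,\ell,N)$ in the same way for the absolute loss and cost $\ell$.

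**Theorem 1.1**

*(a) For all integers $s\ge k\ge2$, $m\ge1$ and $N\ge400k$, with absolute constants,*

$$M^*=\Theta\left(km+s\min\{m,\log k\}+sm\,\frac{\log k}{\log(Ns)}\right).$$

*(b) Suppose that $k\to\infty$, $N/k\to\infty$, $\log k=o(\log(Ns))$ and $\log(Ns)=o(\min\{\ell,s/k\})$. Then*

$$L^*=(1+o(1))\;s\ell\,\frac{\log k}{\log(Ns)}.$$

In the regime of part (b), returning to a concept costs the fraction $\log k/\log(Ns)$ of learning it from scratch. Part (a) shows that recurrence can be exploited for every base learner. With only $O(k)$ calls per example, the mistakes per segment decrease from $O(m)$ to $O(\log k)$ as $s$ grows. It also shows that this improvement is necessarily slow. If $N$ and $s$ are polynomial in $m$, the worst case is $\Omega(m/\log m)$ mistakes per segment, even for two concepts.

Sections 3 and 4 present RecExp, a deterministic ensemble of bounded size whose guarantee holds on every interval and allows noise. Section 5 reduces the work by sampling. Section 6 proves the lower bound and completes the proof of Theorem 1.1.

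## 2. Background and Related Work

AddExp builds on Weighted Majority (Littlestone & Warmuth, 1994). Kolter and Maloof proposed two ways to prune it. They proved a guarantee for Oldest First, and supported Weakest First by experiments alone. Later black-box reductions need only logarithmically many copies of the learner (Hazan & Seshadhri, 2009; György et al., 2012; Daniely et al., 2015). All of these bounds charge for learning again in every segment.

Widmer and Kubat (1996) stored old hypotheses for reuse, and Blum and Chalasani (1992) studied learning when the target switches among a few concepts. Bousquet and Warmuth (2002) showed how to track a small subset of a given list of experts. Koolen et al. (2012) explained their method through specialists (Freund et al., 1997) that wake and sleep according to a Markov chain. Mourtada and Maillard (2017) extended it to growing ensembles.

We use the same Markov chain. In those works, however, an expert's predictions do not depend on when it slept, so all its sleeping patterns can be summed efficiently. Our experts train only while awake. Each pattern therefore produces a different model, and almost all of these models must be discarded.

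Recurrence has also been studied for particular families: finite classes and kernel predictors (Herbster et al., 2020), online convex optimization (Assos et al., 2026), and recurring means (Gafni et al., 2026). These results do not concern an arbitrary base learner.

Branching a learner over guesses about its data is a known technique for noise and weak feedback (Cesa-Bianchi et al., 1996; Auer & Long, 1999). It can create exponentially many copies. Kearns and Li (1993) gained a logarithmic factor in noise tolerance by trying polynomially many samples, which is a precursor of the logarithmic saving found here. Attias et al. (2026) use pruning to trade regret against oracle calls when the comparator is fixed.

To our knowledge, the trade-off between work and mistakes for recurring concepts has not been determined before. The main algorithmic step is to tie the learning rate to the ensemble size, so that Weakest First cannot remove an expert that the analysis needs.

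## 3. RecExp for Discrete Classes

RecExp.D (Figure 1) keeps at most $K$ *experts*. Each is a copy of the base learner with a weight and a status, awake or asleep. Sleeping experts neither vote nor train. Time is divided into *phases* according to the ensemble's own loss. We write $\lambda_t$ for the ensemble's loss at time $t$ and $\lambda_{t,i}$ for that of expert $i$.

> **Algorithm RecExp.D**$(K,k,\eta,\theta)$
>
> **Parameters:** ensemble size $K$, number of concepts $k$, learning rate $\eta>0$, and switching rate $\theta\in(0,1/4)$. Put $\alpha=\theta/k$ and $\rho=\rho(\eta)=\ln\frac{2}{1+e^{-\eta}}$.
>
> **Initialization:** the ensemble is empty.
>
> At the start of each phase:
>
> 1. Every expert creates a clone with the opposite status. An awake parent hands over the fraction $\theta$ of its weight, and a sleeping parent the fraction $\alpha$.
> 2. Multiply all weights by $1-\alpha$. Add an untrained, awake expert of weight $\alpha$.
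> 3. While there are more than $K$ experts, remove one of least weight.
>
> For each example of the phase:
>
> 4. Predict by a weighted plurality vote of the awake experts (arbitrarily if there are none).
> 5. Multiply the weight of each awake expert $i$ by $\exp(\rho\lambda_t-\eta\lambda_{t,i})$, and train it on the example.
> 6. End the phase if the ensemble's loss in it has reached $1/\rho$.

*Figure 1.* RecExp for discrete classes. Its work is at most $2K$.

### 3.1. Analysis

**Lemma 3.1** *The total weight never exceeds one, and an expert of weight at least $1/K$ is never removed.*

**Proof** Steps 1 to 3 keep the total at most one. If the vote is correct, step 5 increases no weight. If it is wrong, at most half of the awake weight was on the true label. The total awake weight is then multiplied by at most $e^\rho(1+e^{-\eta})/2=1$. Finally, the lightest of more than $K$ experts has weight less than $1/K$. □

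To accommodate noise, we let each example carry an *allowance* $u_t\ge0$, which the algorithm need not know. On an interval $I$, concept $c$ has *cost $\ell_c\ge0$ beyond the allowances* if, for every set $J\subseteq I$ of its examples, the base learner run from scratch on $J$ has loss at most

$$\ell_c+\sum_{t\in J}u_t. \tag{1}$$

For a learner that makes $O(1)$ extra mistakes per corrupted label, one takes $u_t=O(1)$ on corrupted examples and zero elsewhere. The definition in Section 1 is the case $u_t=0$.

**Theorem 3.2** *Let $I$ be any interval with at most $s$ segments and at most $k$ concepts, satisfying (1). Let $\ell\ge\max_c\ell_c$ and $U=\sum_{t\in I}u_t$. If $K\ge(k/\theta)e^{\eta\ell}$, then the loss $L$ of RecExp.D on $I$ satisfies*

$$L\le\frac{\eta\left(U+\sum_c\ell_c\right)+s\left(\ln(k/\theta^2)+3\right)}{(1-4\theta)\,\rho}.$$

**Proof** Number the phases that start in $I$ as $1,\dots,P$, and truncate the last at the end of $I$. A phase is *pure* if its examples all belong to one concept. At most $s-1$ of these phases are not pure, and one further partial phase may precede phase 1. Every phase has loss at most $1/\rho+1$, and $\rho\le1$. Writing $L_0$ for the loss in pure phases, we obtain

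$$\rho L_0\ge\rho L-2s,\qquad P\le\rho L+1. \tag{2}$$

Fix a concept $c$. A *$c$-expert* is one whose training set $J$, including what it inherited through cloning, consists of examples of $c$ in $I$. If its weight is $w$ and its loss on $J$ was $\lambda(J)$, define its *score* as

$$z=w\exp\Big(\eta\lambda(J)-\eta\sum_{t\in J}u_t\Big).$$

By (1), $z\le we^{\eta\ell_c}$. Scores therefore have three properties.

- They never exceed $e^{\eta\ell_c}$.
- A $c$-expert of score at least $\alpha$ has weight at least $\alpha e^{-\eta\ell}\ge1/K$, so it survives pruning.
- On an example of $c$, the score of an awake $c$-expert is multiplied by $\exp(\rho\lambda_t-\eta u_t)$, whatever that expert predicts.

Let $\sigma_j$ be "awake" if phase $j$ is pure with concept $c$, and "asleep" otherwise. Let $Z_j$ be the largest score of a $c$-expert with status $\sigma_j$ at the end of phase $j$. If $\sigma_j$ is asleep, replace this value by 1 when it is smaller or undefined. If $\sigma_j$ is awake, the value is defined, because the newly added expert survives. Put $\sigma_0=$ asleep and $Z_0=1$.

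Let $\pi_j\in\{\alpha,1-\alpha,\theta,1-\theta\}$ be the fraction of weight that step 1 sends from status $\sigma_{j-1}$ to status $\sigma_j$. Let $G_j$ be the sum of $\rho\lambda_t-\eta u_t$ over phase $j$ if $\sigma_j$ is awake, and zero otherwise. We claim that

$$Z_j\ge Ye^{G_j},\qquad\text{where } Y=(1-\alpha)\pi_jZ_{j-1}. \tag{3}$$

Suppose first that $\sigma_j$ is asleep. If $Y\le1$, the claim is immediate. Otherwise $Z_{j-1}>1$ is the score of an actual expert. After steps 1 and 2, this expert or its clone is asleep with score $Y>\alpha$. It survives pruning and keeps its score through the phase.

Suppose next that $\sigma_j$ is awake. If $Y\le\alpha$, the newly added expert proves the claim. Otherwise $Z_{j-1}$ is the score of an actual expert, since the replacement value 1 would give $Y=(1-\alpha)\alpha$. This expert or its clone is awake with score $Y>\alpha$. It survives, and ends the phase with score $Ye^{G_j}$. This proves (3).

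Now take logarithms in (3) and sum over phases and concepts. The terms $G_j$ total at least $\rho L_0-\eta U$, and the final values $\ln Z_P$ total at most $\eta\sum_c\ell_c$.

The pure phases inside one segment are consecutive. Hence, over all concepts, there are at most $s$ transitions to awake and at most $s$ transitions to asleep. These subtract at most $s\ln(1/\alpha)+s\ln(1/\theta)=s\ln(k/\theta^2)$. In any one phase, the remaining factors subtract at most

$$2k\ln\frac1{1-\alpha}+\ln\frac1{1-\theta}\le4\theta,$$

because $-\ln(1-x)\le4x/3$ on $[0,1/4]$. Therefore

$$\rho L_0\le\eta\Big(U+\sum_c\ell_c\Big)+s\ln(k/\theta^2)+4\theta P.$$

Substituting (2) and using $4\theta\le s$ gives the theorem. □

**Corollary 3.3** *In the setting of Theorem 3.2, suppose that all costs are at most $m\ge1$ and that $K\ge64k^2$. With $\theta=1/8$ and $\eta=\min\{1,(\ln K)/(2m)\}$, the number of mistakes on $I$ is at most*

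$$6\left[U+km+s(\ln k+8)\max\left\{1,\frac{2m}{\ln K}\right\}\right].$$

**Proof** We have $(k/\theta)e^{\eta m}\le8k\sqrt K\le K$, so the theorem applies. Also $\rho=\eta/2-\ln\cosh(\eta/2)\ge\eta/2-\eta^2/8\ge3\eta/8$. □

The same reasoning gives Weakest First a guarantee in the original AddExp.D. In the notation of that algorithm, assume $\beta+2\gamma<1$, so that the total weight never increases. An expert that has made at most $m$ mistakes then holds at least the fraction $\gamma\beta^m$ of the total. It cannot be pruned if $K\ge1/(\gamma\beta^m)$, and Corollary 3.2 of Kolter and Maloof continues to hold. For $m\ge2$, taking $\beta=m^{-1/m}$ and $\gamma=(1-\beta)/4$ gives $O(m)$ mistakes per segment with $O(m^2)$ experts.

### 3.2. Choosing Parameters

For a bound on the whole stream, the parameters need not be known.

**Corollary 3.4** *There is a deterministic algorithm that is given only $K$, keeps at most $K$ experts, and makes*

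$$O\left(U+km+s\log k\left(1+\frac m{\log K}\right)\right)$$

*mistakes on every stream with at most $s$ segments and at most $k\ge2$ concepts of cost at most $m\ge1$ beyond the allowances, provided that $K^{1/4}\ge\max\{16k,\,2+\log_2m\}$.*

**Proof** For all integers $1\le i,j\le K^{1/4}$, run RecExp.D$(\lfloor\sqrt K\rfloor,2^j,2^{1-i},1/8)$. Some pair has $k\le2^j<2k$ and $i\le2+\log_2m$, with a learning rate between half of and all of the rate in Corollary 3.3. Since $\lfloor\sqrt K\rfloor\ge64\cdot4^j$, its mistake count $M_{ij}$ obeys the stated bound.

Combine the runs by Weighted Majority, with initial weights $2^{-i-j}$ that are halved on errors. The result makes at most $(M_{ij}+i+j)/\log_2(4/3)$ mistakes. □

## 4. RecExp for Continuous Classes

RecExp.C differs from Figure 1 in two places. It predicts the weighted average of the awake experts, and it uses

$$\rho=\rho(\eta)=1-e^{-\eta}.$$

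### 4.1. Analysis

**Theorem 4.1** *Theorem 3.2 holds for RecExp.C under the absolute loss, with this value of $\rho$.*

**Proof** Let $W$ be the awake weight. By convexity, $e^{-\eta x}\le1-\rho x$ on $[0,1]$, and $\lambda_t$ is at most the weighted average of the $\lambda_{t,i}$. Thus

$$\sum_{i\text{ awake}}w_ie^{-\eta\lambda_{t,i}}\le W(1-\rho\lambda_t)\le We^{-\rho\lambda_t}.$$

So Lemma 3.1 still holds. The proof of Theorem 3.2 used nothing else about the predictions, except that losses lie in $[0,1]$ and $\rho\le1$. □

**Corollary 4.2** *In the same setting, let $0<\varepsilon<1$, $\ell>0$ and $K>4k/\varepsilon$. With $\theta=\varepsilon/4$ and $\eta=\min\{\varepsilon,\ \ell^{-1}\ln(\varepsilon K/(4k))\}$,*

$$L\le\frac1{(1-\varepsilon)^2}\left[U+\sum_c\ell_c+s\left(\ln\frac{16k}{\varepsilon^2}+3\right)\max\left\{\frac1\varepsilon,\ \frac{\ell}{\ln(\varepsilon K/(4k))}\right\}\right].$$

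**Proof** Apply Theorem 4.1 and use $\rho\ge\eta(1-\eta/2)\ge\eta(1-\varepsilon)$. □

The quantity $U+\sum_c\ell_c$ is the guarantee of the oracle that sends each example to its own concept's learner. RecExp.C matches it within a factor close to one, and pays the last term for not knowing the concepts.

## 5. Pruning and Sampling

So far the saving depends on the work per example. On a long stream we can do better, by keeping a large pool of sleeping experts and training it only occasionally. Predictions come from a small committee sampled from the pool.

In this section the stream is fixed in advance and all allowances are zero. The algorithm in Figure 2 covers both kinds of classes, using the corresponding prediction rule and function $\rho(\cdot)$.

> **Algorithm RecExp.S**$(K,k,\ell,p,\varepsilon)$
>
> **Parameters:** $K\ge2$, $k\ge2$, $\ell>0$, $p\in(0,1]$ and $\varepsilon\in(0,1/8]$. Put
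>
> $$\eta=\min\Big\{1,\frac{\ln K}{\ell}\Big\},\qquad\alpha=\frac\varepsilon k,\qquad\delta=\frac\alpha{11},$$
>
> $$n=\Big\lceil\frac{\ln(1/\varepsilon)}\delta\Big\rceil,\qquad g=\frac{\ln(1/\delta)}\eta,\qquad b=\frac{\varepsilon g+\ln n}{\rho(\varepsilon)}.$$
>
> **Initialization:** the pool is empty.
>
> In each phase:
>
> 1. Let $q$ give probability $w_i/2$ to each pool expert $i$, and the remaining probability to an untrained expert. Draw $n$ experts independently from $q$ and clone them.
> 2. Train these clones on each example. Predict with their weighted vote or average, giving a clone the weight $e^{-\varepsilon x}$ when its loss in this phase is $x$. The phase is *complete* once the loss of these predictions exceeds $b$.
> 3. Independently, with probability $p$, *mark* the phase. In a marked phase, also run one clone of every expert $i$ in the support of $q$. Let $\mu_i$ be its loss in the phase.
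> 4. When a marked phase is complete, let $V=\sum_iq_ie^{-\eta\mu_i}$. Multiply the pool weights by $1-\alpha$, and add the clones of step 3 with weights $\alpha q_ie^{-\eta\mu_i}/V$. Keep the $K$ heaviest experts.

*Figure 2.* RecExp with sampling.

**Theorem 5.1** *RecExp.S has work at most $2(n+p(K+1))$. On a stream fixed in advance, with at most $s$ segments and at most $k$ concepts of cost at most $\ell$, its expected loss is at most*

$$\frac{b+1}{1-3\varepsilon}\left(s+\frac{k\eta\ell}{p}\right).$$

**Proof** The length of a phase does not depend on whether it is marked, which gives the bound on work. Each phase has loss at most $b+1$. It remains to bound the expected number $\mathbb EB$ of phases started.

As in Lemma 3.1 and Theorem 4.1, the committee's total weight is multiplied by at most $e^{-\rho(\varepsilon)\lambda_t}$ at time $t$. In a complete phase it falls below $ne^{-\rho(\varepsilon)b}=e^{-\varepsilon g}$. So every committee member has then suffered loss greater than $g$.

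Condition on the history before a phase. Let $E_t$ be the set of experts in the support of $q$ whose clones would have loss at most $g$ from the start of the phase through time $t$. These sets decrease with $t$ and do not depend on the sample.

Call the phase *unlucky* if it is completed at a time $t$ with $q(E_t)>\delta$. In that case the sample avoids $E_t$. It therefore also avoids $E_{t^*}$, where $t^*$ is the last time with $q(E_{t^*})>\delta$. Hence a phase is unlucky with probability at most $(1-\delta)^n\le\varepsilon$.

Call a phase *productive* if it is complete, pure and not unlucky. At most $s-1$ phases are impure and at most one is incomplete. The expected number of productive phases is thus at least $(1-\varepsilon)\mathbb EB-s$. In a marked productive phase,

$$V\le\delta+e^{-\eta g}=2\delta.$$

Define scores as in Theorem 3.2. Let $Z_c$ be the maximum of 1 and the scores of all $c$-experts in the pool. The pool's total weight is at most one, so $1\le Z_c\le e^{\eta\ell}$. A $c$-expert of score at least 1 has weight at least $e^{-\eta\ell}\ge1/K$ and survives pruning.

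It follows that a marked phase decreases each $\ln Z_c$ by at most $-\ln(1-\alpha)\le2\alpha$. If the phase is also productive with concept $c$, consider the expert attaining $Z_c$, or the untrained expert when $Z_c=1$. Its clone enters the pool with score at least

$$\frac{\alpha}{2V}Z_c\ge\frac{11}4Z_c>eZ_c.$$

So $\sum_c\ln Z_c$ rises by at least $1-2\varepsilon$ in a marked productive phase. It falls by at most $2\varepsilon$ in any other marked phase, and is unchanged in an unmarked one. The mark is independent of the history and of whether the phase is productive. Therefore

$$p\big((1-3\varepsilon)\mathbb EB-s\big)\le k\eta\ell,$$

which proves the theorem. □

## 6. Lower Bounds

We construct a base learner that reveals nothing about the concepts until its training sequence contains strong evidence for one of them. To assemble this evidence, an algorithm must guess which segments belong together.

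We use a standard prediction rule. Give weights to a set of binary functions, and multiply a function's weight by $\beta\in(0,1)$ whenever it errs. One can predict so that, on each example with a binary label,

$$\text{loss}\le a\log_2\frac{\text{total weight before}}{\text{total weight after}}. \tag{4}$$

For discrete classes, the majority vote achieves $a=1/\log_2\frac2{1+\beta}$. For the absolute loss, half this value is achievable (Vovk, 1990). To see this, let $f_0$ and $f_1$ be the factors by which the total weight is multiplied under the two labels. Then $f_0+f_1=1+\beta$, so $-a\log_2f_0-a\log_2f_1\ge1$ for the halved $a$. The prediction $\min\{1,-a\log_2f_0\}$ now satisfies (4). Below, $a$ denotes the value for the loss at hand. In both cases $a\ge1/2$.

**Theorem 6.1** *Let $k\ge2$ be even, let $s,N\ge1$ and $D\ge2$ be integers, and let $\beta,\delta\in(0,1)$. Put $r=\lfloor\log_2((k+8)/5)\rfloor\ge1$. For every black-box algorithm with work $N$, there are a base learner and a stream with at most $k$ concepts and $s$ segments such that each concept has cost at most*

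$$\ell_0=aD\log_2\frac{k^3Ns}{\delta^2\beta^2},$$

*while the algorithm's expected loss is at least $(\tfrac12-2\delta)\,srD$. The concept can change only after multiples of $rD$ examples, and the algorithm may know this.*

### 6.1. The Construction

Let $T=srD$. The instances are $1,\dots,T$, presented in order. Draw $k/2$ independent, uniformly random binary functions on them. Let $H$ consist of these functions and their complements.

Divide the stream into $s$ *stretches* of $rD$ examples. Label each stretch by an independent, uniformly chosen member of $H$. The labels $y_1,\dots,y_T$ are then independent fair bits, and they are independent of these choices.

For a state $S$, let $e_f(S)$ be the number of its examples on which the function $f$ errs. The base learner reads any label outside $\{0,1\}$ as 0. Define

$$W(S)=\mathbb E_f\,\beta^{e_f(S)},\qquad R_h(S)=\frac{\beta^{e_h(S)}}{W(S)},\qquad\tau=\Big(\frac{kNsr}{\delta^2}\Big)^{D},$$

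where $f$ is uniform over all binary functions. Let $A_0$ be rule (4) applied to all binary functions with equal initial weights. It does not depend on $H$.

Call $S$ *revealing* if $R_h(S)>\tau\beta^{-2D}$ for some $h\in H$. The base learner $A$ behaves as $A_0$ until its state first becomes revealing. From then on it uses a fresh run of rule (4) on $H$, with equal initial weights.

**Lemma 6.2** *On every sequence $S$ with binary labels, and for every $h\in H$, the loss of $A$ is at most $\ell_0+a\log_2(1/\beta)\,e_h(S)$.*

**Proof** Let $S'$ be the prefix just before the first revealing state, or all of $S$ if there is none. By (4), the loss on $S'$ is at most

$$a\log_2\frac1{W(S')}\le a\log_2(\tau\beta^{-2D})+a\log_2(1/\beta)\,e_h(S').$$

The next example costs at most one. The remainder $S''$ costs at most $a\log_2k+a\log_2(1/\beta)e_h(S'')$. Finally,

$$aD\log_2\frac{kNsr}{\delta^2\beta^2}+a\log_2k+1\le\ell_0,$$

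because $r\le k/2$ and $aD\ge1$. □

Thus every concept has cost at most $\ell_0$. The lemma also shows that the lower bound does not rely on a fragile learner, since $A$ tolerates arbitrary label noise.

### 6.2. Analysis

The next lemma covers every way of selecting, repeating or relabeling examples.

**Lemma 6.3** *Condition on all the labels $y_1,\dots,y_T$. For any fixed state $S$ and each of the $k$ members $h$ of $H$,*

$$\mathbb E\big[R_h(S)^{1/D}\big]\le1.$$

**Proof** Both $\beta^{e_h(S)}$ and $W(S)$ factor over instances. The factor of $R_h(S)$ at instance $x$ has two possible values, according to $h(x)$. They are nonnegative and sum to 2. Write them as $1+\xi_x$ when $h(x)=y_x$ and $1-\xi_x$ otherwise, with $|\xi_x|\le1$.

Given the labels, the restrictions of $h$ to different stretches are independent. On each stretch, $h$ equals the labels with probability $1/k$, equals their complement with probability $1/k$, and is otherwise uniformly random. Put $\gamma=1/D\le1/2$. One stretch contributes to the expectation the factor

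$$F=\frac1k\Big[\prod_x(1+\xi_x)^\gamma+\prod_x(1-\xi_x)^\gamma\Big]+\frac{k-2}k\prod_x\frac{(1+\xi_x)^\gamma+(1-\xi_x)^\gamma}2.$$

Let $\bar\xi$ be the mean of the $rD$ numbers $\xi_x$ in this stretch. By the inequality of arithmetic and geometric means, the square bracket is at most

$$(1+\bar\xi)^r+(1-\bar\xi)^r\le2+(2^r-2)\bar\xi^{\,2}.$$

In the binomial series for $(1+\xi)^\gamma$, every even power after the constant term has a negative coefficient. Hence

$$\frac{(1+\xi)^\gamma+(1-\xi)^\gamma}2\le1-\frac{\gamma(1-\gamma)}2\xi^2\le e^{-\gamma\xi^2/4}.$$

Since $\gamma\sum_x\xi_x^2\ge r\bar\xi^{\,2}\ge\bar\xi^{\,2}$, the last product in $F$ is at most $e^{-\bar\xi^2/4}\le1-\bar\xi^{\,2}/5$. Combining these estimates,

$$F\le1+\frac{\bar\xi^{\,2}}k\Big(2^r-2-\frac{k-2}5\Big)\le1$$

by the choice of $r$. Multiplying over the stretches proves the lemma. □

**Proof of Theorem 6.1** Consider a simulated run in which $A_0$ answers all calls. If the algorithm attempts more than $NT/\delta$ calls, stop it and predict 0 thereafter. This run depends only on the labels and the algorithm's coins. Its prediction at time $t$ is independent of $y_t$, so its expected loss is at least $T/2$.

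Condition on the labels and coins. The states of the simulated run then form a fixed tree, rooted at the empty state, with at most $NT/\delta$ other nodes. Call a node other than the root a *checkpoint* if its depth is a multiple of $D$ and it begins a downward path of $D$ nodes. Such paths from different checkpoints are disjoint. So there are at most $NT/(\delta D)=Nsr/\delta$ checkpoints.

By Lemma 6.3 and Markov's inequality, the probability that $R_h>\tau$ for some $h\in H$ at some checkpoint is at most

$$k\cdot\frac{Nsr}\delta\cdot\tau^{-1/D}=\delta.$$

Every node lies at most $2D$ steps below a checkpoint or the root, and $R_h=1$ at the root. Appending an example multiplies $R_h$ by at most $1/\beta$. Hence, with probability at least $1-\delta$, no state of the simulated run is revealing.

The real run exceeds $NT/\delta$ calls with probability at most $\delta$. Outside these two exceptional events, the runs coincide. The real expected loss is therefore at least $(1/2-2\delta)T$, and some fixed choice of learner and stream attains this bound. □

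### 6.3. Proof of Theorem 1.1

**Part (a), upper bound.** Consider first a single copy of the learner that is replaced whenever it has made $m+1$ mistakes. Each replaced copy has lived through a change, so there are at most $s(m+1)$ mistakes. This suffices if $m\le\log k$. Otherwise there are three cases.

- If $s\le N^4$ and $\lfloor N/2\rfloor<64k^2$, then $\log(Ns)=O(\log k)$, and the single copy again suffices.
- If $s\le N^4$ and $\lfloor N/2\rfloor\ge64k^2$, apply Corollary 3.3 with $K=\lfloor N/2\rfloor$. Here $\log K=\Omega(\log(Ns))$.
- If $s>N^4$, apply Theorem 5.1 with $\ell=m$, $\varepsilon=1/8$, $K=\lceil s^{1/4}\rceil$ and $p=1/K$.

In the last case $n\le183k$, so the work is at most $400k$. Also $b=O((\log k)/\eta)$. The expected number of mistakes is

$$O\big(s\log k\,(1+m/\log s)+kKm\log k\big).$$

The final term is absorbed because $kK\le2\sqrt s$. Since $\log s=\Omega(\log(Ns))$, the bound follows.

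**Part (a), lower bound.** It is enough to obtain each of the three terms separately. For the first two, let the base learner be a lookup table on $j$ instances. It makes at most $j$ mistakes on any fixed function. Present the $j$ instances repeatedly, with fresh random labels on each pass. Any algorithm makes at least $j/2$ expected mistakes per pass.

Taking $j=m$ and $k$ passes gives $km/2$. Taking $j=\min\{m,\lfloor\log_2k\rfloor\}$ and $s$ passes uses at most $k$ functions and gives the second term.

For the third term, let $D=\lfloor m/(8\log_2(Ns))\rfloor$. If $D<2$, this term is at most a constant times the second. Otherwise apply Theorem 6.1 with $\beta=1/2$, $\delta=1/8$, and $k$ rounded down to an even number. We have $a<2.5$ and $256k^3Ns\le(Ns)^3$, so $\ell_0\le m$. The expected number of mistakes is at least $srD/4=\Omega(sm\log k/\log(Ns))$.

**Part (b), upper bound.** Fix $\varepsilon\in(0,1/8]$ and apply Theorem 5.1 with

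$$p=\frac{k\ln(Ns)}{\varepsilon s},\qquad K=\Big\lfloor\frac N{8p}\Big\rfloor.$$

Eventually $p\le1$, $K\le Ns$, and the work is at most $O_\varepsilon(k)+N/4+2\le N$. Moreover $\ln K=(1-o(1))\ln(Ns)$, so $\eta=(\ln K)/\ell\to0$ and $k\eta\ell/p\le\varepsilon s$. We also have

$$g=(1+o(1))\frac{\ell\ln k}{\ln(Ns)},\qquad b+1\le\frac{(1+o(1))\,g}{1-\varepsilon/2},$$

where the second estimate uses $\ln n=o(g)$. The expected loss is therefore at most

$$(1+o(1))\,\frac{1+\varepsilon}{(1-\varepsilon/2)(1-3\varepsilon)}\;s\ell\,\frac{\ln k}{\ln(Ns)}.$$

Now let $\varepsilon$ tend to zero.

**Part (b), lower bound.** Fix $\beta$ and $\delta<1/4$, and round $k$ down to an even number. In Theorem 6.1 take the largest $D$ with $\ell_0\le\ell$. Then $D=(1-o(1))\ell/(a\log_2(Ns))\to\infty$ and $r=(1-o(1))\log_2k$. Thus

$$L^*\ge(1-o(1))\,\frac{1-4\delta}{2a}\;s\ell\,\frac{\log k}{\log(Ns)}.$$

For the absolute loss, $2a\to1$ as $\beta\to0$. Letting $\beta$ and $\delta$ tend to zero completes the proof. □

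## 7. Concluding Remarks

We determined, up to constant factors, how many mistakes a black-box method with work $N\ge400k$ must make on recurring concepts. For the absolute loss we found the leading constant in the regime of Theorem 1.1(b). Wherever plain restarting is not already optimal, the optimum is reached by ensembles that prune their weakest members.

The abstract's statement about known boundaries should be read as in Theorem 6.1. The algorithm is told where each stretch begins, but not whether two adjacent stretches happen to share a concept. The lower bound also concerns only black-box access, so a particular concept class may permit more.

Three questions remain open. The first is the case $N<400k$. The second is whether the $\log s$ saving is possible with storage independent of $s$, since RecExp.S keeps a pool that grows polynomially with $s$ and controls its work only on average. The third is how these ensembles behave on real streams, which we have not tested.
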